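\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{1-Bit Stable Random Projections Beyond the $1/n$ Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Li showed that $\Lambda=\sum_i|x_i|^\alpha$ can be estimated from $n$ stable random projections of $x\in\mathbb R^N$, each coded by one threshold bit, with asymptotic relative variance $V_\alpha(\eta)/n$. We keep the projections and the bits, and let the estimator also read the projection matrix. If $x$ has at most $K\le N$ nonzero entries, the mean square error then drops to $O(K\log(eN/K)/n^2)$, for every $0<\alpha\le2$. A second estimator needs no knowledge of $K$ and is asymptotically never worse than Li's. The resulting rate is minimax optimal up to logarithms for every $\alpha$, and up to constants for $\alpha=2$.\\

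\noindent We also study the constants when $K=N^{o(1)}$. For every $\alpha$, the coefficient $V_\alpha(\eta)$ is optimal below $n=K\log N/h$, where $h$ is the entropy of one bit, and is strictly suboptimal above that point. For $\alpha=2$ we find the exact coefficient that replaces it.
\end{abstract}

\section{Introduction}

We study how accurately the $l_\alpha$ norm of $x\in\mathbb R^N$ can be estimated from one bit per projection. Let $S$ denote a symmetric $\alpha$-stable variable with characteristic function $e^{-|t|^\alpha}$. Let the rows $a_1,\dots,a_n\in\mathbb R^N$ of the projection matrix have i.i.d.\ entries distributed as $S$. Given a threshold $C$, we record
\begin{align}\label{bits}
b_j=1\{|\ip{a_j}{x}|^\alpha\le C\},\qquad j=1,\dots,n,
\end{align}
and we wish to estimate $\Lambda=\sum_i|x_i|^\alpha$.

The main theorem of Li~\cite{Li} treats the projections as i.i.d.\ copies of $\Lambda^{1/\alpha}S$. It gives the maximum likelihood estimator (MLE) based on the bits, whose variance is of order $1/n$. This cannot be improved from the bits alone. However, the matrix is usually available too, and the sparse recovery algorithm~\cite{OneScan} that motivated~\cite{Li} already reads it. We show that using it changes the rate to $1/n^2$. Relative error $\epsilon$ then takes $O(\sqrt{K\log(eN/K)}/\epsilon)$ bits for a $K$-sparse vector, compared with order $1/\epsilon^2$ for the MLE.

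\subsection{Norm Estimation in 1-Bit Compressed Sensing}

For $\alpha=2$, Knudson, Saab and Ward~\cite{KSW} estimate the norm by counting bits, using order $1/\epsilon^2$ measurements. Slawski and Li~\cite{SL} consider a multi-bit MLE. Chen and Yuan~\cite{CY} recover the whole vector, up to sign, from the bits (\ref{bits}) with error $O(\frac Kn\log\frac{nN}{K^2})$, and show that order $K/n$ is necessary for uniform recovery. Thus the best published bound we know for the squared error of the norm is of order
\[
\min\left\{\frac1n,\ \frac{K^2}{n^2}\log^2\frac{nN}{K^2}\right\}\qquad(\alpha=2).
\]
It improves on counting only when $n\gg K^2$. Our bound replaces the numerator of the second term by at most its square root, holds for all $\alpha$, and comes with lower bounds.

The sample size $K\log(N/K)/h$ is a known ``all-or-nothing'' threshold for recovering binary sparse vectors in group testing and in Gaussian perceptrons~\cite{TAS,NZ}; see also~\cite{RXZ}. We show that it also governs norm estimation for real-valued vectors and all stable designs. For $\alpha=2$, the optimal variance coefficient does not vanish above this threshold, and we compute it.

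\subsection{Sources of the Techniques}

Theorem~\ref{upper} combines known tools. These are learned control variates, which go back to Bakhvalov~\cite{Bak}, the one-inclusion predictor~\cite{HLW}, and exponential weights~\cite{CL}. A similar gain occurs in estimating the volume of a convex body~\cite{BR}.

Most of the work lies in Theorems~\ref{rates}--\ref{exact}. Disguising a sparse vector as noise is a standard device in sparse regression (e.g.,~\cite{CG}). Our Lemma~\ref{cover} is a soft-covering bound in the style of~\cite{Wyner,Steinberg,Hayashi}. The estimator in Theorem~\ref{exact} uses penalized likelihood~\cite{BC}, cross-fitting~\cite{Schick}, and a random cutoff of the kind used in reproducible learning~\cite{ILPS}.

\section{Estimation of $\Lambda$ Using Only the Bit Count}

After rescaling $x$ we may assume $C=1$, so that $\Lambda$ equals the parameter $\eta=\Lambda/C$ of~\cite{Li}. Let $F_\alpha$ and $f_\alpha$ be the cdf and pdf of $|S|^\alpha$, and put
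\[
p=p(\eta)=F_\alpha(1/\eta),\qquad \kappa_\alpha(\eta)=\frac{\eta^2}{f_\alpha^2(1/\eta)},\qquad V_\alpha(\eta)=\kappa_\alpha(\eta)\,p(1-p).
\]
The bits are i.i.d.\ Bernoulli$(p)$. The MLE solves $p(\hat\Lambda)=\frac1n\sum_jb_j$, and its asymptotic relative variance is $V_\alpha(\eta)/n$~\cite[Theorem 1]{Li}. The factor $\kappa_\alpha$ comes from inverting $p(\cdot)$. We will reduce the other factor, $p(1-p)/n$, which comes from estimating $p$ by an average.

Throughout, $J\subset(0,\infty)$ is a compact interval of positive length, and $h(p)=-p\log p-(1-p)\log(1-p)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $J$, unless we say otherwise.

\section{1-Bit Estimation Using the Projection Matrix}

Let $\mu$ be the law of a row and let $\phi_u(a)=1\{|\ip au|\le1\}$. Then $b_j=\phi_x(a_j)$ and $p=\int\phi_x\,d\mu$. From the first $j-1$ pairs $(a_i,b_i)$ we build a predictor $g_j:\mathbb R^N\to[0,1]$ of the next bit. Given fixed weights $w_j\in[0,2/n]$ with sum one, set
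\begin{align}\label{est}
\hat p=\sum_{j=1}^nw_j\left(b_j-g_j(a_j)+\int g_j\,d\mu\right).
\end{align}
Each bracket has mean $p$ given the past. Hence $\hat p$ is exactly unbiased, and
\begin{align}\label{var}
\Var(\hat p)=\sum_jw_j^2\,E\,\Var_\mu(\phi_x-g_j)\le\sum_jw_j^2\,E\big(b_j-g_j(a_j)\big)^2 .
\end{align}
Only prediction errors contribute to the variance. We define $\hat\Lambda$ as the point of $[1/n,n]$ at which $p(\cdot)$ is closest to $\hat p$.

To cover vectors that are only nearly sparse, let $\delta_K(x)=\inf_{\|u\|_0\le K}\mu(\phi_u\ne\phi_x)$.

\begin{theorem}\label{upper}
Let $0<\alpha\le2$. The following bounds hold as $n\to\infty$, uniformly over $N$, $K$ and $x$ with $\Lambda=\eta\in J$.

(a) For each $1\le K\le N$ there are weights and predictors such that, whenever $\|x\|_0\le K$,
\[
E\big(\hat\Lambda/\Lambda-1\big)^2\le(1+o(1))\,\kappa_\alpha(\eta)\,\frac{4K\log_2(16N/K)}{n^2}.
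\]

(b) There is a single choice of weights and predictors such that, for every $x$ and every $1\le K\le\min\{N,n\}$,
\[
E\big(\hat\Lambda/\Lambda-1\big)^2\le(1+o(1))\,\frac{\kappa_\alpha(\eta)}n\min\left\{p(1-p),\ \delta_K(x)+\frac{c_0K}{n}\log\frac{enN}{K^2}\right\},
\]
where $c_0$ is an absolute constant.\\

\noindent\textbf{Proof:} See Appendix~\ref{A}.\hfill$\Box$
\end{theorem}

The first term in the minimum in (b) gives Li's variance. Part (a) with $K=N$ applies to every vector, so the coefficient of $1/n$ becomes zero for each fixed $x$.

\subsection{$\alpha\to0+$}

In the limiting model of~\cite{Li}, a bit is the conjunction of known independent Bernoulli variables indexed by the support of $x$. Conjunctions of at most $K$ variables have VC dimension at most $K\log_2(eN/K)$, so the proof of (a) still applies. Here $\kappa_{0+}(\eta)=e^{2\eta}/\eta^2$, which is about $9.54$ at Li's optimal value $\eta=1.594$.

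\subsection{$\alpha=1$ and $\alpha=2$}

For $\alpha=1$ and $\eta=1$ we have $\kappa_1=\pi^2$. Thus $\pi^2/(4n)$ can be replaced by $4\pi^2K\log_2(16N/K)/n^2$. For $\alpha=2$ and $\eta=0.228$ we have $\kappa_2\approx25.7$. In both cases, once $n\gg K\log(eN/K)$, the error is also far below $2/n$. That is the optimal variance for unquantized projections when the matrix is ignored.

\section{Lower Bounds and the Optimal Rate}

Define the minimax risk
\[
R=R(n,K,N,J)=\inf_{\hat\Lambda}\ \sup_{\|x\|_0\le K,\ \Lambda\in J}E\big(\hat\Lambda/\Lambda-1\big)^2,
\]
where $\hat\Lambda$ is any, possibly randomized, function of $(a_j,b_j)_{j\le n}$. Write $D=K\log(eN/K)$. Theorem~\ref{upper} gives $R\lesssim\min\{1/n,D/n^2\}$ for every $\alpha$.

\begin{theorem}\label{rates}
Let $3\le K\le N$ and $n\ge1$.

(a) If $\alpha=2$, then
\[
R\asymp\min\left\{\frac1n,\ \frac{K\log(eN/K)}{n^2}\right\}.
\]

(b) The same holds if $1<\alpha<2$ and $K\le N^{(\alpha-1)/(8\alpha)}$.

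(c) For every $\alpha\ne1$ we have $R\gtrsim\min\{1/n,K/n^2\}$. For $\alpha=1$ this holds with the right side divided by $\log^2(e+n/K)$.\\

\noindent\textbf{Proof:} See Appendices~\ref{B} and~\ref{C}.\hfill$\Box$
\end{theorem}

In particular, without sparsity ($K=N$) the exact rate is $\min\{1/n,N/n^2\}$ for every $\alpha\neq1$.

\section{The Optimal Variance Coefficient}

The two rates meet at $n\asymp D$, where constants decide which estimator is better. Consider sequences with
\begin{align}\label{regime}
K\to\infty,\qquad\log K=o(\log N),\qquad\frac{K\log N}n\to\rho\in(0,\infty).
\end{align}
Fix $\eta$ and write $p=p(\eta)$. The local minimax coefficients are
\[
\underline V=\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}\,nR(n,K,N,[\eta-\epsilon,\eta+\epsilon])
\]
and $\overline V$, which is defined in the same way with $\limsup$.

\subsection{General $0<\alpha\le2$}

\begin{theorem}\label{threshold}
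Assume (\ref{regime}). If $\rho>h(p)$, then $\underline V=\overline V=V_\alpha(\eta)$. If $\rho<h(p)$, then
\[
\overline V\le V_\alpha(\eta)\left[1-4p(1-p)\big(h(p)-\rho\big)^2\right]<V_\alpha(\eta).
\]
\noindent\textbf{Proof:} See Appendix~\ref{Dapp}.\hfill$\Box$
\end{theorem}

At the thresholds recommended in~\cite{Li}, counting stops being optimal at $n=K\log_2N$ for $\alpha=1$, and at $n\approx2.48K\log N$ for $\alpha=2$.

\subsection{$\alpha=2$}

Suppose the decoder knows a direction whose squared cosine with $x$ is $r$. Given the projection $S$ on that direction, the bit equals one with probability
\begin{align}\label{model}
q=q_{\eta,r}(S)=\Pr\left(\left|\sqrt{\eta r}\,S+\sqrt{\eta(1-r)}\,S'\right|\le1\ \Big|\ S\right),
\end{align}
where $S,S'$ are independent $N(0,2)$ variables. With $\nabla$ the gradient in $(\log\eta,r)$, define
\[
H(r)=E\,h(q),\qquad V_2(\eta,r)=\left[\left(E\,\frac{\nabla q\,\nabla q^\top}{q(1-q)}\right)^{-1}\right]_{11}.
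\]
Thus $H(r)$ is the entropy left in a bit. It decreases continuously and strictly from $H(0)=h(p)$ to $H(1)=0$. The quantity $V_2(\eta,r)$ is the Cram\'er--Rao bound for $\log\eta$ when $r$ is unknown.

\begin{theorem}\label{exact}
Let $\alpha=2$ and assume (\ref{regime}) with $\rho<h(p)$. Let $r$ solve $H(r)=\rho$. Then
\[
\underline V=\overline V=V_2(\eta,r).
\]
\noindent\textbf{Proof:} See Appendix~\ref{E}.\hfill$\Box$
\end{theorem}

The lower bound uses vectors with one large entry and $K-1$ equal small entries that are just too small to locate.

\section{Extension and Future Work}

Three questions remain open. For $\alpha\le1$, and for $1<\alpha<2$ outside the range of Theorem~\ref{rates}(b), our upper and lower bounds can differ by logarithmic factors. For $\alpha<2$ we locate the threshold but do not find the exact coefficient above it. Finally, our estimators search over supports, and we do not claim that they run in polynomial time. Formula (\ref{var}) holds for any predictor, so a fast recovery algorithm can be substituted at the price of its own prediction error.

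\section{Conclusion}

For very sparse vectors, counting bits is optimal until their total entropy reaches $K\log N$, the cost of describing the support. Beyond that point the bits become partly predictable from the matrix. Subtracting the predictable part gives a variance of order $K\log(eN/K)/n^2$ from the same measurements.

\appendix

\section{Proof of Theorem~\ref{upper}}\label{A}

\textbf{From $\hat p$ to $\hat\Lambda$.} Given the past, each term of (\ref{est}) lies in an interval of length at most $4/n$. Azuma's inequality gives $\Pr(|\hat p-p|>n^{-1/4})\le2e^{-\sqrt n/8}$. The function $p(\cdot)$ is smooth and strictly decreasing, and $(d\log\eta/dp)^2=\kappa_\alpha(\eta)$. Therefore
\begin{align}\label{delta}
E(\hat\Lambda/\Lambda-1)^2\le\big(\kappa_\alpha(\eta)+O(n^{-1/4})\big)\Var(\hat p)+O\big(n^2e^{-\sqrt n/8}\big).
\end{align}
It remains to bound $\Var(\hat p)$.\\

\noindent\textbf{Part (a).} For a fixed support of size $K$, the halfspaces $\{a:\ip au\le1\}$ have VC dimension at most $K$. Their labels on the points $\pm a_1,\dots,\pm a_m$ determine the labels of $\phi_u$ on $a_1,\dots,a_m$. Suppose $\{\phi_u:\|u\|_0\le K\}$ shatters $m=tK$ points, with $t\ge1$. Sauer's lemma gives $2^m\le\binom NK(2em/K)^K$, so $2^t\le2e^2tN/K$. Since $t\le1.07\cdot2^{t/2}$, this class has VC dimension
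\[
d\le2K\log_2(16N/K).
\]
For a class of VC dimension $d$, the one-inclusion predictor trained on $j-1$ i.i.d.\ correctly labeled points errs on a fresh point with probability at most $d/j$~\cite{HLW,Haussler}. Take it as $g_j$, with $w_j=2j/(n(n+1))$. Then (\ref{var}) gives $\Var(\hat p)\le2d/(n(n+1))$.\\

\noindent\textbf{Part (b).} A class of VC dimension $d$ has an $\epsilon$-cover in $L_1(\mu)$ with at most $e(d+1)(2e/\epsilon)^d$ of its members~\cite{Haussler}. For a single support, the bound above gives $d\le8K$. Hence $\{\phi_u:\|u\|_0\le K\}$ has an $\epsilon$-cover $\mathcal G_{K,\epsilon}$ with
\begin{align}\label{net}
\log|\mathcal G_{K,\epsilon}|\le K\log(eN/K)+O\big(K\log(e/\epsilon)\big).
\end{align}
Give mass $\pi(g)=1/(2n+2)$ to each constant function $g=i/n$, $0\le i\le n$. For each $K\le\min\{N,n\}$, spread mass $2^{-K-1}$ evenly over $\mathcal G_{K,K/n}$. Let $g_j$ be the average of these functions with weights proportional to
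\[
\pi(g)\exp\Big(-\tfrac12\sum_{i<j}(b_i-g(a_i))^2\Big).
\]
The function $e^{-t^2/2}$ is concave on $[-1,1]$. Jensen's inequality and telescoping give, for every $g$ in the collection,
\[
\sum_j(b_j-g_j(a_j))^2\le\sum_j(b_j-g(a_j))^2+2\log(1/\pi(g)).
\]
Take $w_j=1/n$ and use (\ref{var}). The constant nearest to $p$ gives $n^2\Var(\hat p)\le np(1-p)+O(\log n)$. The best member of $\mathcal G_{K,K/n}$ gives $n^2\Var(\hat p)\le n\delta_K(x)+O(K\log(enN/K^2))$.\hfill$\Box$

\section{A Hidden Sparse Vector Acts as Noise}\label{B}

A \emph{hidden block} with parameters $(k,M,\tau)$ consists of $k$ groups of $M$ coordinates. In group $l$, one uniformly chosen coordinate $z_l$ equals $\tau k^{-1/\alpha}$ and the others vanish. The choices are independent. Put $q_\tau(t)=\Pr(|t+\tau S|\le1)$.

Consider $m$ i.i.d.\ rows $(W_j,A_j)$. Here $W_j$ is arbitrary side information, and $A_j$ is an independent $k\times M$ array of i.i.d.\ stable entries. For a fixed real function $t(\cdot)$, let
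\[
b_j=1\Big\{\Big|t(W_j)+\tau k^{-1/\alpha}\sum_lA_{j,l,z_l}\Big|\le1\Big\}.
\]
Let $P$ be the law of $(W_j,A_j,b_j)_{j\le m}$, with $z$ averaged out. Let $Q$ be the law under which the bits, given all rows, are independent Bernoulli$(q_\tau(t(W_j)))$ variables. The marginal law of $(W_j,b_j)_{j\le m}$ is the same under $P$ and $Q$.

\begin{lemma}\label{cover}
Let $0<s<1$, $q=q_\tau(t(W))$ and $B_s=E[q^{1-s}+(1-q)^{1-s}-1]$. Then
\[
\KL(P\|Q)\le\frac ks\,M^{-s}e^{mB_s/k}.
\]
\end{lemma}

\noindent\textbf{Proof.} For $I\subset\{1,\dots,k\}$, let $X_I(b)$ be the probability that the bit of a row equals $b$, given $W$ and the selected entries of the groups in $I$. Put
\[
\Psi_{|I|}=E\sum_{b=0,1}X_I(b)^{1+s}X_\emptyset(b)^{-s},\qquad\text{so that}\quad\Psi_0=1,\quad\Psi_k=1+B_s.
\]
The ratio $\mathcal L=dP/dQ$ is the fraction of choices $z'$ that reproduce all the bits, divided by $\prod_jX_{j,\emptyset}(b_j)$. Condition on $z$, the $W_j$, and the selected entries. At most a fraction $M^{-|I|}$ of the $z'$ agree with $z$ exactly on $I$. The remaining entries selected by such a $z'$ are independent of the conditioning. So the conditional mean of $\mathcal L$ is at most
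\[
\sum_IM^{-|I|}\prod_jX_{j,I}(b_j)/X_{j,\emptyset}(b_j).
\]
Concavity and subadditivity of $t^s$ now give $E_P\mathcal L^s\le\sum_IM^{-s|I|}\Psi_{|I|}^m$.

Next we show that $\Psi_\ell$ is convex in $\ell$. The functional $X\mapsto EX^{1+s}-(EX)^{1+s}$ is convex on nonnegative random variables~\cite{LO}. Fix $W$ and $b$, and let $G(\ell)=EX_{\{1,\dots,\ell\}}^{1+s}$. Then $G(\ell+1)-G(\ell)$ is the mean of this functional, applied to $X_{\{1,\dots,\ell+1\}}$ as a function of entry $\ell+1$. By Jensen's inequality, averaging out entry $1$ can only decrease it. By symmetry, the result is $G(\ell)-G(\ell-1)$. So $G$ is convex, and hence so is $\Psi$.

It follows that $\Psi_\ell\le1+\ell B_s/k$, and therefore $E_P\mathcal L^s\le(1+M^{-s}e^{mB_s/k})^k$. Finally, $\KL(P\|Q)\le s^{-1}\log E_P\mathcal L^s$.\hfill$\Box$\\

To bound $B_s$ we use $\bar q_\tau=\min\{q_\tau,1-q_\tau\}$. We have $\bar q_\tau(t)\le\Pr(\tau|S|\ge||t|-1|)$ and $\Pr(|S|>t)\lesssim t^{-\alpha}$, with Gaussian tails when $\alpha=2$. Thus
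\begin{align}\label{qint}
B_s\le E\,\bar q_\tau(t(W))^{1-s},\qquad\int\bar q_\tau(t)^\lambda\,dt\lesssim\tau .
\end{align}
The second bound holds for each fixed $\lambda>1/\alpha$, and for each fixed $\lambda>0$ if $\alpha=2$.

\section{Proof of Theorem~\ref{rates}}\label{C}

Let $\eta_0$ be the midpoint of $J$. For parts (a) and (c), we reduce norm estimation to the estimation of a random sign vector.

\subsection{The Reduction}

Fix $k\ge1$ and $0<2\delta\le\beta\le(\eta_0/2)^{1/\alpha}$. Let $\sigma,\xi$ be independent and uniform on $\{\pm1\}^k$. The random vector $x$ consists of
\begin{itemize}
\item one entry $x_0=(\eta_0-\beta^\alpha)^{1/\alpha}$;
\item $k$ entries $k^{-1/\alpha}(\beta\sigma_i+\delta\xi_i)$;
\item a hidden block $(k,M,\tau)$, which is omitted when $\tau=0$.
\end{itemize}
All other entries vanish. If $\delta$ and $\tau$ are below a small constant, then $\Lambda\in J$. Moreover,
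\[
\Lambda=\text{constant}+\frac\gamma k\ip\sigma\xi,\qquad\gamma=\frac{(\beta+\delta)^\alpha-(\beta-\delta)^\alpha}2\asymp\beta^{\alpha-1}\delta.
\]
Write the corresponding parts of a row as $(a_0,a',A)$, and put
\[
U=x_0a_0+\beta k^{-1/\alpha}\ip\sigma{a'},\qquad W=(U,a'),\qquad\Delta_\xi=\delta k^{-1/\alpha}\ip\xi{a'}.
\]
The bit has the form in Appendix~\ref{B}, with $t(W)=U+\Delta_\xi$. The vector $\sigma$ enters only through the law $\mu_\sigma$ of $W$. Because of the term $x_0a_0$, this law has density $\lesssim1$ with respect to $du\otimes\mathrm{law}(a')$.

Let $\nu$ be the measure whose density is the maximum of these densities over $\sigma$. Its total mass satisfies $1\le|\nu|\le2^k$. The \emph{enlarged data} $\mathcal D$ consist of $m=\lceil100n|\nu|\rceil$ rows with $W\sim\nu/|\nu|$, together with their arrays and bits. The pair $(\xi,\mathcal D)$ is independent of $\sigma$. For every $\varphi\ge0$,
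\begin{align}\label{flat}
m\,E\varphi(W)\lesssim n\,E_{a'}\int\varphi(u,a')\,du.
\end{align}

\begin{lemma}\label{reduce}
If the mutual information satisfies $I(\xi;\mathcal D)\le k/4$, then every estimator based on the original $n$ rows and bits has Bayes risk $\gtrsim\gamma^2/k$.
\end{lemma}

\noindent\textbf{Proof.} Given $\sigma$, keep each row of $\mathcal D$ with probability $(d\mu_\sigma/d\nu)(W)$. The number kept is binomial with mean at least $100n$. By Chebyshev's inequality, the event $\mathcal E$ that at least $n$ rows are kept has $\Pr(\mathcal E^c)\le1/90$.

The pair $(\sigma,W)$ determines $(a_0,a')$. Given $\mathcal E$, the vector $x$ and the first $n$ kept rows and bits have exactly their original joint law, once independent unused columns are appended. Apply the estimator to them. Its output and $\mathcal E$ depend only on $\sigma$, $\mathcal D$ and independent randomness. With $\Sigma=\mathrm{Cov}(\xi\mid\mathcal D)$, its mean square error is therefore at least
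\[
(\gamma/k)^2\,E\big[\sigma^\top\Sigma\sigma\,1_{\mathcal E}\big].
\]
Since $\sigma$ is independent of $\Sigma$, we have $E\sigma^\top\Sigma\sigma=E\,\mathrm{tr}\,\Sigma$ and $E(\sigma^\top\Sigma\sigma)^2\le3k^2$. By Pinsker's inequality and the independence of the $\xi_i$,
\[
E\,\mathrm{tr}\,\Sigma\ge k-2\sum_iI(\xi_i;\mathcal D)\ge k-2I(\xi;\mathcal D)\ge k/2.
\]
Cauchy--Schwarz gives $E[\sigma^\top\Sigma\sigma1_{\mathcal E}]\ge k/2-k\sqrt{3/90}\ge k/4$.\hfill$\Box$

\subsection{Part (c)}

Take $\tau=0$ and $k=\min\{K-1,n\}$. Let $\pi(u,a')=\Pr_\xi(|u+\Delta_\xi|\le1)$ and $\omega=\delta k^{-1/\alpha}\|a'\|_2$. Subadditivity of entropy and (\ref{flat}) give $I(\xi;\mathcal D)\lesssim nE\int h(\pi)\,du$. We claim that
\[
\int h(\pi)\,du\lesssim\log(1+\omega).
\]
For $\omega\le1$, combine $h(\pi)\le2\sqrt{\min\{\pi,1-\pi\}}$ with Hoeffding's bound $\min\{\pi,1-\pi\}\le2e^{-(|u|-1)^2/(2\omega^2)}$. For $\omega>1$, use $h(\pi)\le\pi\log(e/\pi)$. The function $\pi/2$ is a probability density in $u$ with variance $\omega^2+1/3$, so its entropy is at most $\frac12\log(2\pi_0e(\omega^2+1/3))$, where $\pi_0=3.14\ldots$. This proves the claim.

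By the Paley--Zygmund inequality, $\Pr(|\Delta_\xi|\ge\omega/2\mid a')\ge3/16$. Also $\Delta_\xi$ has the law of $\delta S$. Hence $\Pr(\omega>t)\lesssim\min\{1,(\delta/t)^\alpha\}$. Integrating against $dt/(1+t)$ gives
\[
I(\xi;\mathcal D)\lesssim\begin{cases}n\delta,&\alpha>1,\\ n\delta\log(1/\delta),&\alpha=1,\\ n\delta^\alpha,&\alpha<1.\end{cases}
\]
For a small constant $c$, choose respectively
\[
\delta=\frac{ck}n,\qquad\delta=\frac{ck}{n\log(en/k)},\qquad\delta^\alpha=\frac{ck}n.
\]
Take $\beta^\alpha=\eta_0/2$ in the first two cases and $\beta=2\delta$ in the third. Then $I(\xi;\mathcal D)\le k/4$. Also $\gamma\asymp k/n$, with an extra factor $1/\log(en/k)$ when $\alpha=1$. Lemma~\ref{reduce} proves (c).

\subsection{Part (a)}

Let $k=\lfloor(K-1)/2\rfloor$ and $M=\min\{\lfloor N/K\rfloor,\lfloor e^{n/k}\rfloor\}$. If $M<2^{16}$, then $N\lesssim K$ or $n\lesssim K$, and (c) already gives the result. Assume $M\ge2^{16}$.

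The prior has $2k+1\le K$ nonzero entries and uses $1+k+kM\le N$ coordinates. Put
\[
\beta^2=\eta_0/2,\qquad\tau=c_1k\log M/n,\qquad\delta^2=c_2k\tau/n,
\]
with small constants $c_1$ and $c_2\le c_1/16$. Then $\tau\le c_1$ and $\delta\le\tau/4$.

Let $P_\xi,Q_\xi$ be the laws in Lemma~\ref{cover} for the enlarged data with $t(W)=U+\Delta_\xi$. Let $Q_0$ be the law $Q$ with $t(W)=U$. The ratio $dQ_\xi/dQ_0$ depends only on $(W_j,b_j)_j$, whose law is the same under $P_\xi$ and $Q_\xi$. Hence
\[
I(\xi;\mathcal D)\le E_\xi\KL(P_\xi\|Q_0)=E_\xi\KL(P_\xi\|Q_\xi)+E_\xi\KL(Q_\xi\|Q_0).
\]
By (\ref{qint}) and (\ref{flat}), $mB_{1/2}\lesssim n\tau$. For small $c_1$, Lemma~\ref{cover} bounds the first term by $2kM^{-1/4}\le k/8$.

For the second term let $\zeta=\Delta_\xi/(\sqrt2\tau)$, and let $Z$ be standard normal. Apply the Gaussian change of measure and H\"older's inequality to the less likely value of the bit:
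\[
|q_\tau(u+\Delta_\xi)-q_\tau(u)|\le\|e^{\zeta Z-\zeta^2/2}-1\|_4\,\bar q_\tau(u)^{3/4}\lesssim|\zeta|e^{2\zeta^2}\,\bar q_\tau(u)^{3/4}.
\]
Bounding KL by $\chi^2$, the divergence between these two Bernoulli laws is $\lesssim\zeta^2e^{4\zeta^2}\bar q_\tau(u)^{1/2}$. Under the law of $a'$ we have $\zeta\sim N(0,\delta^2/\tau^2)$, with $\delta^2/\tau^2\le1/16$. So (\ref{qint}) and (\ref{flat}) give
\[
\KL(Q_\xi\|Q_0)\lesssim n\delta^2/\tau=c_2k.
\]
For small $c_2$ this is at most $k/8$. Lemma~\ref{reduce} yields $R\gtrsim\delta^2/k\asymp k\log M/n^2\asymp\min\{n,D\}/n^2$.

\subsection{Part (b)}

Use one entry $x_0$ near $\eta_0^{1/\alpha}$ and a hidden block with
\[
k=K-1,\qquad M=\lfloor N/K\rfloor,\qquad\tau=c\min\{1,k\log M/n\}.
\]
Apply Lemma~\ref{cover} to the original $n$ rows, with $W=a_0$, $t(W)=x_0a_0$ and $s=(\alpha-1)/(2\alpha)$. Since $\alpha(1-s)>1$, (\ref{qint}) gives $B_s\lesssim\tau$. For small $c$ we get $\KL(P\|Q)\le(k/s)M^{-s/2}$. This tends to zero as $N\to\infty$, because $K\le N^{s/4}$. Bounded $N$ is covered by (c).

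For $1<\alpha<2$, the density $f$ of $S$ satisfies $|f'|\lesssim f$ and $t^2f(t)\lesssim1$~\cite{Zol}. Hence $|q_\tau'|\lesssim\bar q_\tau/\tau$. Under $Q$, the Fisher information for $x_0$ in one row is therefore
\[
\lesssim\tau^{-2}E\big[a_0^2\,\bar q_\tau(x_0a_0)\big]\lesssim1/\tau.
\]
Take two values of $x_0$ at distance $c'\sqrt{\tau/n}$, with $c'$ small. Their laws $Q$ are close in Hellinger distance, so their laws $P$ are within $1/2$ in total variation. Their values of $\Lambda$ differ by $\gtrsim\sqrt{\tau/n}$. Le Cam's two-point bound gives $R\gtrsim\tau/n\asymp\min\{n,D\}/n^2$.\hfill$\Box$

\section{Proof of Theorem~\ref{threshold}}\label{Dapp}

\textbf{The case $\rho>h(p)$.} Theorem~\ref{upper}(b) gives $\overline V\le V_\alpha(\eta)$. For the converse, let $x$ be a hidden block with $k=K$, $M=\lfloor N/K\rfloor$ and $\tau^\alpha=\Lambda$. Use Lemma~\ref{cover} with $t=0$.

At $\Lambda=\eta$ we have $B_s/s\to h(p)$ as $s\downarrow0$. So there are $s>0$ and $\rho'<\rho$ such that $B_s\le s\rho'$ for all $\Lambda$ near $\eta$. Uniformly over these $\Lambda$,
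\begin{align}\label{small}
\KL(P\|Q)\le(K/s)\,N^{-s(1-\rho'/\rho)+o(1)}\to0.
\end{align}
Under $Q$, the bits are i.i.d.\ Bernoulli$(p(\Lambda))$ and independent of the matrix. Apply the local asymptotic minimax theorem~\cite[Theorem 8.11]{vdV} under $Q$, with the loss $n(\hat\Lambda/\Lambda-1)^2$ truncated at a fixed level. This loss is bounded, so (\ref{small}) transfers the bound to $P$. Letting the level tend to infinity gives $\underline V\ge V_\alpha(\eta)$.\\

\noindent\textbf{The case $\rho<h(p)$.} Fix $0<\gamma<h(p)-\rho$, and let
\[
\ell(b,g)=-b\log g-(1-b)\log(1-g).
\]
Replace each $g\in\mathcal G_{K,\epsilon}$ by $\epsilon+(1-2\epsilon)g$. One of these functions has expected loss at most $h(\epsilon)$. Let $\tilde g_j$ be the Bayes predictor under the uniform prior on them. Its cumulative loss exceeds that of any member by at most $\log|\mathcal G_{K,\epsilon}|$, which is at most $(\rho+o(1))n$ by (\ref{net}).

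Write $p_x=p(\Lambda)$. For small $\epsilon$, for $\Lambda$ near $\eta$ and for large $N$, we obtain
\[
\frac1n\sum_jE\,\ell(b_j,\tilde g_j(a_j))\le h(p_x)-\gamma.
\]
Convexity gives $\ell(b,g)\ge\ell(b,p_x)-(b-p_x)(g-p_x)/(p_x(1-p_x))$. Therefore
\[
\frac1n\sum_jE\,\mathrm{Cov}_\mu(\phi_x,\tilde g_j)\ge\gamma p_x(1-p_x).
\]
Use (\ref{est}) with $w_j=1/n$ and $g_j=\lambda\tilde g_j$, where $\lambda=4\gamma p(1-p)\le1$. By (\ref{var}),
\[
n\Var(\hat p)\le p_x(1-p_x)(1-2\lambda\gamma)+\lambda^2/4.
\]
The right side tends to $p(1-p)[1-4\gamma^2p(1-p)]$ as $\Lambda\to\eta$. Apply (\ref{delta}) and let $\gamma\uparrow h(p)-\rho$.\hfill$\Box$

\section{Proof of Theorem~\ref{exact}}\label{E}

\subsection{The Two-Parameter Model}

The variables $q_{\eta,r}$ can be realized as a martingale in $r$, by conditioning on a Brownian motion at time $r$. Its increments are nondegenerate. So $H(r)$ is strictly decreasing and $\chi(r)=Eq_{\eta,r}^2$ is strictly increasing. Both are continuous on $[0,1]$.

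The model (\ref{model}) depends on $S$ only through $|S|$. For $0<r<1$, the value $q(0)$ determines the noise variance $\eta(1-r)$, and then $q(1)$ determines $\eta r$. Both relevant derivatives are nonzero. So the model is identifiable and has nonsingular Fisher information.

The likelihood is smooth, and its logarithmic derivatives grow polynomially in $|S|$, uniformly on compact parameter sets. Let $\psi_{\eta,r}(S,b)$ be the efficient influence function for $\log\eta$. It has mean zero and variance $V_2(\eta,r)$. Standard likelihood theory~\cite[Chapters I and III]{IH} shows that the MLE over a compact rectangle, from $n'$ samples with true parameter $(\Lambda,r)$, satisfies
\begin{align}\label{linear}
E\Big(\hat\Lambda/\Lambda-1-\frac1{n'}\sum_j\psi_{\Lambda,r}(S_j,b_j)\Big)^2=o(1/n'),
\end{align}
uniformly on compact subsets of the interior.

Finally, $V_2(\eta,r)$ is continuous, and it is nonincreasing in $r$. Indeed, mixing independent noise into $S$ maps $(\eta,r)$ to $(\eta,\lambda r)$ and cannot increase Fisher information.

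\subsection{Lower Bound}

Fix $r<r_1<1$, so that $H(r_1)<\rho$. For $(\Lambda,r')$ near $(\eta,r_1)$, let $x$ consist of one entry $x_0=\sqrt{\Lambda r'}$ and a hidden block with $k=K-1$, $M=\lfloor N/K\rfloor$ and $\tau^2=\Lambda(1-r')$.

Use Lemma~\ref{cover} with $W=a_0$ and $t(W)=x_0a_0$. At $(\eta,r_1)$, monotone convergence gives $B_s/s\downarrow H(r_1)$ as $s\downarrow0$. For fixed $s$, $B_s$ is continuous in the parameters. So (\ref{small}) holds uniformly near $(\eta,r_1)$. Under $Q$, the data are $n$ samples from (\ref{model}) together with independent columns. As in Appendix~\ref{Dapp}, $\underline V\ge V_2(\eta,r_1)$. Let $r_1\downarrow r$.

\subsection{Upper Bound}

We construct an estimator that depends on $\eta$ but not on $x$. By a diagonal argument, it suffices to bound its risk along every sequence of $K$-sparse vectors with $\Lambda\to\eta$.

Fix $0<r_0<r$. Choose an integer $L$ and a number $\rho'$ with
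\[
\rho L/(L-1)<\rho'<H(r_0).
\]
Split the rows into $L$ equal folds, discarding fewer than $L$ rows. For each fold, Steps 1 and 2 compute a direction from the $m$ rows outside that fold. Constants $c>0$ below may depend on these choices and on $\epsilon$.\\

\noindent\textbf{Step 1: near-minimizers of a penalized likelihood.} Let $\mathcal U$ be the set of $K$-sparse vectors in $(\epsilon/\sqrt K)\mathbb Z^N$ with $\|u\|^2\le\eta$. Define
\begin{align*}
g_u(a)&=\epsilon+(1-2\epsilon)\Pr\nolimits_S\Big(\big|\ip au+\sqrt{\eta-\|u\|^2}\,S\big|\le1\Big),\\
\Gamma(u)&=\frac1m\sum_j\ell(b_j,g_u(a_j))+\rho'\,\frac{\|u\|_0}K,\qquad\bar\Gamma(u)=E\,\Gamma(u).
\end{align*}
Let $T$ be the support of $x$, let $u_T$ be the restriction of $u$ to $T$, and let $\out(u)=\|u-u_T\|_0/K$. Put $\Gamma_*=\min_{\out(u)=0}\bar\Gamma(u)$.

Shrink $x$ to norm at most $\sqrt\eta$ and round it toward zero. This gives $u\in\mathcal U$ with $\out(u)=0$ and $\|u-x\|\le\epsilon+o(1)$. Chebyshev's inequality and the bounded density of $\ip ax$ give $E|\phi_x-g_u|=O(\epsilon^{1/3})$. Hence $\Gamma_*\le\rho'+O(\epsilon^{1/3}\log(1/\epsilon))$. Fix $\epsilon$ so small that $\Gamma_*\le H(r_0)-c$ for large $N$.

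The expected loss of $g_u$ is at least the conditional entropy of the bit given $\ip au$. It is also at least $h(p)-o(1)$ when $\|u\|\to0$. Consequently,
\begin{align}\label{good}
\bar\Gamma(u)\le\Gamma_*+o(1)\quad\Longrightarrow\quad\|u\|\ge c\ \text{ and }\ \cos^2(u,x)\ge r_0.
\end{align}

Let $t_N=(\log N)^{-1/4}$. With probability $1-O(n^{-2})$, the following hold uniformly, with deterministic error bounds.
\begin{enumerate}
\item[(i)] $\Gamma(u)\ge\Gamma(u_T)+c\,\out(u)-o(t_N)$ for all $u\in\mathcal U$.
\item[(ii)] $|\Gamma(u)-\bar\Gamma(u)|=o(t_N)$ when $\out(u)=0$.
\item[(iii)] When $\out(u),\out(u')\le\sqrt{t_N}$, we have $|\Gamma(u)-\bar\Gamma(u)|=o(1)$ and
\[
\frac1m\sum_j(p-b_j)\ip{a_j}u\ip{a_j}{u'}=c\ip ux\ip{u'}x+o(1).
\]
\end{enumerate}
To prove them, note that at most $N^ie^{O(K)}$ members of $\mathcal U$ have $i$ nonzero entries outside $T$. By Gaussian stability, $g_{u_T}=E[g_u\mid a_T]$. Given the columns in $T$, the likelihood ratio of $u$ to $u_T$ therefore has mean one. By Markov's inequality and a union bound, its logarithm is at most $K\out(u)\log N+O(K+\log n)$ for all $u$. This proves (i), because $\rho'>\lim K\log N/m$ and $(K+\log n)/n=o(t_N^2)$.

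Hoeffding's inequality gives (ii). The class in (iii) has $e^{o(n)}$ members, so Hoeffding's and Bernstein's inequalities give (iii). Here we use that $E[(p(\Lambda)-b)aa^\top]$ is a positive multiple of $xx^\top$.

Draw $t$ uniformly from $[t_N,2t_N]$, independently of the data, and let
\[
\mathcal U_t=\{u\in\mathcal U:\Gamma(u)\le\min\Gamma+t\}.
\]
By (i), every $u\in\mathcal U_t$ has $\out(u)=O(t_N)$. By (iii) it has $\bar\Gamma(u)\le\Gamma_*+o(1)$, so (\ref{good}) applies. Moreover, $\ell(b,\cdot)$ is 1-strongly convex and $b$ is determined by $a_T$. Hence
\[
o(1)\ge\bar\Gamma(u)-\bar\Gamma(u_T)\ge\tfrac12E(g_u-g_{u_T})^2=\tfrac12(1-2\epsilon)^2\big[\chi(\|u\|^2/\eta)-\chi(\|u_T\|^2/\eta)\big].
\]
Since $\chi$ is continuous and strictly increasing, $\|u-u_T\|=o(1)$ uniformly on $\mathcal U_t$.\\

\noindent\textbf{Step 2: a direction that is almost independent of the data.} The set $\mathcal U_t$ is symmetric. Use the statistic in (iii) to keep those members whose inner product with $x$ has the same sign as that of one chosen minimizer. Step 3 is unaffected by a global sign, so we may assume this sign is positive. Normalize the kept vectors to unit length. Let $\hat C_t$ be their convex hull, and let $\hat w_t$ be its point of least norm.

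For the analysis, let $C_t$ be the convex hull of
\[
\{u/\|u\|:\ u\in\mathcal U,\ \out(u)=0,\ \ip ux>0,\ \bar\Gamma(u)\le\Gamma_*+t\},
\]
and let $w_t$ be its point of least norm. By Step 1, there is a deterministic $d=o(t_N)$ such that $C_{t-d}\subset\hat C_t$, and such that $\hat C_t$ lies within distance $o(1)$ of $C_{t+d}$. Every $w\in C_{t+d}$ satisfies $\|w-w_{t+d}\|^2\le\|w\|^2-\|w_{t+d}\|^2$. Therefore
\[
\|\hat w_t-w_{t+d}\|^2\le\|w_{t-d}\|^2-\|w_{t+d}\|^2+o(1).
\]
The function $t\mapsto\|w_t\|^2$ is monotone with values in $[0,1]$. So the average of the right side over $t$ is at most $2d/t_N+o(1)$, which tends to zero.

By (\ref{good}), both $\hat w_t$ and $w_{t+d}$ have inner product at least $\sqrt{r_0}$ with $x/\|x\|$, and both have norm at most one. Their unit directions $\hat v$ and $v$ thus satisfy
\[
\cos^2(\hat v,x)\ge r_0,\qquad\cos^2(v,x)\ge r_0,\qquad\|\hat v-v\|\to0\ \text{ in probability}.
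\]
The vector $v$ depends on $x$ and $t$, but not on the data. If the construction of $\hat v$ is undefined, which can happen only when (i)--(iii) fail, take any unit vector.\\

\noindent\textbf{Step 3: estimation.} On the held-out fold, form
\[
Z_j(\hat v)=\Big|\sqrt{1-\epsilon}\,|\ip{a_j}{\hat v}|+\sqrt\epsilon\,S_j\Big|,
\]
with fresh independent $S_j\sim N(0,2)$. Given $\hat v$, the pairs $(Z_j(\hat v),b_j)$ are i.i.d.\ from the model (\ref{model}), with the covariate observed in absolute value. The parameters are $\Lambda$ and $r(\hat v)=(1-\epsilon)\cos^2(\hat v,x)$.

When (i)--(iii) hold, $r(\hat v)\in[(1-\epsilon)r_0,1-\epsilon]$. Compute the MLE over a fixed compact rectangle in $(0,\infty)\times(0,1)$ whose interior contains $\{\eta\}\times[(1-\epsilon)r_0,1-\epsilon]$. Let $\hat\Lambda$ be the average of the $L$ estimates of $\Lambda$.

The failure of (i)--(iii) contributes $O(n^{-2})$ to the risk. Otherwise (\ref{linear}) applies to each fold, conditionally on $t$ and the other folds. Under the same conditioning, the differences
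\[
\psi_{\Lambda,r(\hat v)}(Z_j(\hat v),b_j)-\psi_{\Lambda,r(v)}(Z_j(v),b_j)
\]
are i.i.d.\ and centered. Their variance is bounded and tends to zero with $\|\hat v-v\|$, by the continuity and polynomial growth of $\psi$. Using the same $t$ for all folds, we conclude that
\[
E\Big(\hat\Lambda/\Lambda-1-\frac1n\sum_{j=1}^n\psi_{\Lambda,r(v)}(Z_j(v),b_j)\Big)^2=o(1/n).
\]
Given $t$, these summands are independent and centered, with variance at most $V_2(\eta,(1-\epsilon)r_0)+o(1)$. Hence $\overline V\le V_2(\eta,(1-\epsilon)r_0)$. Let $\epsilon\downarrow0$ and then $r_0\uparrow r$.\hfill$\Box$

\end{document}
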